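# Measuring broken similarity: sharp error laws and a density threshold for DIBS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fonseca and Guidetti found that a Siamese network, however large, cannot fit a dense set of pairs with noisy pair labels. They named this effect Density-Induced Break of Similarity (DIBS) and gave upper and lower bounds on the residual training error. We replace those bounds with sharp results. With $k$ classes and noise level $P$, the least attainable error is exactly $P(1-P)/(2(k-1))$. For large classes, every global minimizer of the contrastive loss attains it up to $O(P^2\log(1/P))$, uniformly in $k$. The error forced by transitivity is instead of order $P$ for every $k$, so the earlier upper bound fails for it. It is asymptotic to $P/2$ when $kP\to0$, and to $(6\sqrt3-9)P/8$ when $P\to0$ and $kP\to\infty$. Finally, we find the exact density of pairs above which the transitive error and the minimum loss stay macroscopic as $k\to\infty$. Below that density we compute the leading error terms in closed form.

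## 1 Introduction

A large enough classifier can memorize arbitrary labels on distinct inputs. In similarity learning the labels belong to pairs, and pairs share images, so the labels can contradict one another. Some training error then survives at every model size.

Fonseca and Guidetti [1] studied this effect for Siamese Neural Networks (SNNs) under Pair Label Noise (PLN). For $k$ classes of $n$ images and mislabeling probability $P$, their main theorem states that

$$
\frac{P(1-P)}{2(k-1)}\le \mathrm{Error}_{\rm DIBS}-\mathcal E_{\rm sim}<\mathcal E_{\rm diff},\tag{1}
$$

where $\mathcal E_{\rm sim}=P(1-P)^{n-1}/2$ and

$$
\mathcal E_{\rm diff}=\sum_{m=2}^{k}\frac{mP^{m-1}(1-P)}{2^m(k-1)^{m-1}}\frac{(k-2)!}{(k-m)!}\sum_{i=0}^{n/2}\Big(\frac{1-P}{2}\Big)^{2i}.
$$

Here $\mathrm{Error}_{\rm DIBS}$ is the training error with infinitely many parameters. It can be made precise in three ways:

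1. the least error of any embedding;
2. the error of an embedding that minimizes the loss, which idealizes the experiments of [1];
3. the least error of an equivalence relation, which is what counting inconsistent closed paths, as in the argument for (1), measures.

We treat all three. Our contributions are the following.

- We compute the least attainable error exactly, and prove that loss minimizers reach it to first order in the noise. This closes the factor $4/3$ between the two sides of (1).
- We determine the order of the transitive error for all $k$ and $P\le1/2$, and its sharp constant in two regimes. It exceeds the upper bound in (1) by a factor of order $k$.
- We prove that DIBS has a phase transition in the density of pairs, at an explicit threshold.
- Below the threshold, we sum the contributions of all inconsistent cycles exactly.

### 1.1 Related work

To our knowledge, (1) is the only earlier estimate for this model. Davis [3] showed that pair labels are compatible with an equivalence relation exactly when no cycle has a single negative edge. Minimizing the number of violations is correlation clustering [4, 5]. Compatibility in random signed graphs is studied in [7]. Algorithms for noisy partial information are given in [6], with an additive error of order $N\log^3N$ on $N$ vertices, which exceeds the total number of pairs here.

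Distance thresholds can realize any labeling of a simple graph [8], and dimension $d\ge2$ suffices for $d$-degenerate graphs [9]. Theorem 1(a) is a short consequence of this known principle and serves as our baseline.

Several tools are borrowed. The comparison between breaking a sparse random graph into small pieces and removing its cycles follows Janson and Thomason [10]. The robustness of giant components to edge deletion goes back to Luczak and McDiarmid [11]. We also use a quadratic relaxation in the spirit of extremal length [12], a non-backtracking transfer matrix [13], a tree-graph bound [14], and rounding by random grids [15].

## 2 Dataset construction

**Similarity graph.** We use the construction of [1, Theorem 1], writing $k=n_c\ge2$, $n=N_c\ge3$ and $N=kn$. The vertex $(i,c)\in\mathbb Z_n\times\{1,\dots,k\}$ lies in *layer* $i$ and class $c$. It *owns* two edges:

- a *chain edge* to $(i+1,c)$, labeled positive (similar);
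- a *cross edge* to $(i,c')$, labeled negative (different), where $c'\ne c$ is chosen uniformly and independently.

**Density.** Each edge is kept independently with probability $\lambda\in(0,1]$. The case $\lambda=1$ is the dense scenario of (1). The case $\lambda<1$ is the sparse scenario of [1], with independent sampling in place of a fixed sample size.

**Noise introduction.** Each label is flipped independently with probability $P\in(0,1/2]$. Put

$$a=\lambda(1-P),\qquad b=\lambda P.$$

A chain edge is then positive with probability $a$ and negative with probability $b$. For a cross edge these probabilities are exchanged.

Let $G$ be the resulting signed multigraph, and $G_+$ its spanning subgraph of positive edges. A cycle is *bad* if it has exactly one negative edge. A bad cycle of length two is a *contradictory pair*.

### 2.1 Training setup

We model an SNN of unlimited size by an arbitrary map $z$ from the vertices to $\mathbb R^N$. An edge $e=uv$ has length $d_e=\|z_u-z_v\|$. As in [1], it is predicted similar when $d_e<1/2$, and the contrastive loss [2] has margin one:

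$$
\mathcal L(z)=\sum_{e\text{ positive}}d_e^2+\sum_{e\text{ negative}}(1-d_e)_+^2 .
$$

Write $\mathcal L_{\min}$ for its minimum. We consider three counts of misclassified edges.

- $X_{\rm best}$ is the minimum over all $z$.
- $X_{\rm loss}$ is the maximum over all global minimizers of $\mathcal L$.
- $X_{\rm trans}$ is the minimum over all partitions into any number of clusters, where "similar" means "in the same cluster".

We normalize by the expected number of pairs:

$$
\mathrm{Err}_\bullet=\frac{\mathbb EX_\bullet}{2\lambda N},\qquad \mathrm{Loss}=\frac{\mathbb E\mathcal L_{\min}}{2\lambda N}.
$$

These quantities have limits as $n\to\infty$, which we indicate by $n=\infty$. For finite $n$, $\mathrm{Err}_{\rm trans}$ is within $1/(2\lambda n)$ of its limit (Sec. A.1). The letter $C$ denotes absolute constants.

## 3 Results

**The error floor of an SNN.** Set

$$\mathcal E_0=\frac{\lambda P(1-P)}{2(k-1)}.$$

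**Theorem 1.** *For all $k\ge2$, $n\ge3$ and $0<P\le1/2$:*

*(a) $\mathrm{Err}_{\rm best}=\mathcal E_0$ for every $\lambda$.*

*(b) If $\lambda=1$, then*

$$0\le \mathrm{Err}_{\rm loss}-\mathcal E_0\le C\Big(P^2\log\frac1P+\frac Pn\Big).$$

**Corollary 1.1.** *Let $\lambda=1$ and fix $k$. As $P\to0$ and $n\to\infty$, we have $\mathrm{Err}_{\rm loss}/\mathcal E_0\to1$, whereas $\mathcal E_{\rm diff}/\mathcal E_0\to4/3$.*

The corollary follows because only the term $m=2$ of $\mathcal E_{\rm diff}$ is of first order in $P$. It is consistent with the experiments of [1], where the measured errors track the lower bound.

The proof of (b) rests on a local estimate. An isolated false positive pulls two chains together, and the optimal embedding spreads the deformation along them. Outside a contradictory pair, no edge of this local optimum misses its target by more than $5/11$, while an error requires $1/2$. A stability inequality transfers this gap to all global minimizers. Complete proofs of all the theorems are in the Supplementary Material.

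**Magnitude of transitivity breaking.** Equivalence relations obey a different law.

**Theorem 2.** *Let $\lambda=1$ and $n=\infty$.*

*(a) For all $k$ and $P$,*
$$\frac P2(1-6kP)\le\mathrm{Err}_{\rm trans}\le\frac P2.$$

*(b) If $P\to0$ and $kP\to\infty$, then*
$$\frac{\mathrm{Err}_{\rm trans}}P\longrightarrow c_*=\frac{6\sqrt3-9}{8}=0.1740\ldots$$

*(c) There is an absolute $c_0>0$ such that $\mathrm{Err}_{\rm trans}\ge c_0P$ for all $k\ge2$ and $P\le1/2$.*

**Corollary 2.1.** *For large $n$, the upper bound in (1) fails for $\mathrm{Err}_{\rm trans}$ whenever $k\ge3$ and $P<1/(18k)$. It also fails for every $P$ once $k$ exceeds an absolute constant.*

*Proof.* The inner sum in $\mathcal E_{\rm diff}$ is at most $4/3$. Moreover $(k-2)!/(k-m)!\le(k-1)^{m-2}$ and $\sum_{m\ge2}mP^{m-1}2^{-m}\le P/(2(1-P))$. Hence $\mathcal E_{\rm diff}\le2P/(3(k-1))$. Since $\mathcal E_{\rm sim}\to0$, parts (a) and (c) give the two claims. ∎

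For large $k$, short bad cycles are rare, and the cost comes from long ones. A large cluster contains many negative edges, while a small cluster is nearly a tree in $G_+$. In regime (b), an optimal partition therefore cuts about one edge for each independent cycle of $G_+$.

**The density threshold.** Define

$$\Delta=(1+a)(1-b)^2-2a.$$

This decreases strictly in $\lambda$, from $1$ at $\lambda=0$ to $-P(1-P)(3-P)$ at $\lambda=1$. Let $\lambda_c(P)\in(0,1)$ be its zero. For $\lambda<\lambda_c$, put

$$
A=2a^2+(1-a^2)(1-b)^2,\qquad
\Phi=-\frac12\log\frac{A+\sqrt{A^2-4a^2}}2-b,\qquad
\Psi=b\,\partial_a\Phi+a\,\partial_b\Phi .
$$

**Theorem 3.** *Let $n=\infty$, fix $P$ and $\lambda$, and let $k\to\infty$.*

*(a) If $\lambda<\lambda_c$, then*
$$
\mathrm{Err}_{\rm trans}=(1-o(1))\frac{\Psi}{2\lambda(k-1)},\qquad \mathrm{Err}_{\rm loss}=\mathcal E_0+O(k^{-2}).
$$
*The bound $\mathrm{Err}_{\rm trans}\le\Psi/(2\lambda(k-1))$ holds for every $k\ge2$.*

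*(b) If $\lambda\le\lambda_c$, both $\mathrm{Err}_{\rm trans}$ and $\mathrm{Loss}$ tend to zero. If $\lambda>\lambda_c$, both stay bounded away from zero.*

For example, $\lambda_c(0.1)\approx0.81$, and $\lambda_c=1-3P+O(P^2)$ for small $P$. The dense scenario is above the threshold at every positive noise level.

## 4 Discussion and conclusions

DIBS combines two effects. Contradictory pairs cause errors that no network can avoid, and their frequency decays like $1/k$. Longer bad cycles cost an equivalence relation whole errors, whereas an embedding can absorb them as small deformations. Above $\lambda_c$, their cost persists for arbitrarily many classes, both in the transitive error and in the loss.

**Limitations.** We study free embeddings and global minimizers, although inequality (8) also covers approximate minimizers. Training dynamics and the cosine loss are not treated. We do not determine $\mathrm{Err}_{\rm loss}$ at fixed $P$ above the threshold, and $c_0$ is not explicit.

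**Outlook.** It remains to compute $\mathrm{Err}_{\rm trans}/P$ when $P\to0$ with $kP$ constant. It is also open whether $\mathrm{Err}_{\rm loss}$ vanishes as $k\to\infty$ above the threshold.

## A Supplementary Material

**Table of contents**

- A.1 Reductions
- A.2 Proof of Theorem 1
- A.3 Below the threshold
- A.4 Small and large clusters
- A.5 Above the threshold
- A.6 Proof of Theorem 2

### A.1 Reductions

For a multigraph $H$, write $\operatorname{nul}(H)=|E(H)|-|V(H)|+\#\text{components}$ for its number of independent cycles.

Let $K$ be the vertex set of a component of $G_+$. On the induced graph $G[K]$, the loss is coercive modulo translations, and different components can be moved far apart. Thus global minimizers exist. They are exactly the maps that minimize the loss on every $G[K]$ and give length at least one to all edges between components.

Splitting a cluster into its $G_+$-connected pieces creates no errors. So some optimal partition is *connected*, meaning that each cluster is connected in $G_+$.

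Consequently, each of $X_{\rm loss}$, $X_{\rm trans}$, $\mathcal L_{\min}$ and $\operatorname{nul}(G_+)$ has the form $Y=\sum_KY(G[K])$, with $0\le Y(G[K])\le2|K|$.

Consider the same model on $\mathbb Z\times\{1,\dots,k\}$, with root $o=(0,1)$. The positive component $K_o$ is almost surely finite, since two consecutive layers have no positive edge between them with probability $(1-a)^k>0$. By bounded convergence,

$$\mathbb EY/N\longrightarrow\mathbb E\big[Y(G[K_o])/|K_o|\big]\qquad(n\to\infty).$$

Let $x$ and $\nu$ be these limits for $X_{\rm trans}$ and $\operatorname{nul}(G_+)$. Thus $x=2\lambda\,\mathrm{Err}_{\rm trans}$ at $n=\infty$.

A *slab* is the subgraph of the infinite model induced by $L$ consecutive layers. Let $X^L$ and $\nu^L$ be the values of $X_{\rm trans}$ and $\operatorname{nul}(G_+)$ on it. Deleting an edge lowers either quantity by zero or one. Cutting the graph into slabs removes at most $k$ edges per slab, so

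$$
0\le x-\frac{\mathbb EX^L}{kL}\le\frac1L,\qquad 0\le\nu-\frac{\mathbb E\nu^L}{kL}\le\frac1L.\tag{2}
$$

Opening the finite model into one slab of $n$ layers then gives $|\mathbb EX_{\rm trans}/N-x|\le1/n$.

Finally, changing the presence or sign of one edge changes $X_{\rm trans}$ by at most one. Coupling the edges gives, for every $k$,

$$|x(\lambda,P)-x(\lambda',P')|\le2|\lambda-\lambda'|+2|P-P'|.\tag{3}$$

### A.2 Proof of Theorem 1

**Part (a).** Let $X_0$ be the number of contradictory pairs. They consist of cross edges and are edge-disjoint. Every embedding makes exactly one error on each.

Define a symmetric matrix $S$ by $S_{uv}=1$ if a positive edge joins $u$ and $v$, $S_{uv}=-1$ if only negative edges do, and $S_{uv}=0$ otherwise. For small $\epsilon>0$, the matrix $I/8+\epsilon S$ is the Gram matrix of some $z$, and

$$\|z_u-z_v\|^2=\tfrac14-2\epsilon S_{uv}.$$

This $z$ makes no other errors, so $X_{\rm best}=X_0$. Counting ordered pairs of vertices in a layer gives

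$$\mathbb EX_0=nk(k-1)\frac{ab}{(k-1)^2}=2\lambda N\mathcal E_0 .$$

**Part (b).** The lower bound follows from (a). For the upper bound, define the *residual* $\xi_e(z)$ to be $d_e$ on positive edges and $(1-d_e)_+$ on negative edges. Then $\mathcal L=\|\xi\|^2$, and a misclassified edge has $\xi_e\ge1/2$.

*Step 1: separating the flips.* Let $\mathcal F$ be the set of flipped edges. For an edge $e$, the *window* $W_e(r)$ consists of the vertices that lie in the one or two classes of $e$ and within $r$ layers of its owner.

Put $r_{\max}=\lfloor\min(1/P,n/13)\rfloor$. For $e\in\mathcal F$, let $r_e$ be the largest $r\in\{1,\dots,r_{\max}\}$ such that no other flipped edge has an endpoint in $W_e(6r)$. Put $r_e=0$ if there is no such $r$.

The windows $W_e(3r_e)$ with $r_e\ge1$ are pairwise disjoint. Indeed, if those of $e$ and $f$ meet and $r_f\le r_e$, then $f$ has an endpoint in $W_e(6r_e)$.

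Condition on the endpoints of $e$ and on $e\in\mathcal F$. The window $W_e(6r)$ has at most $26r$ vertices, each meeting at most four other edges on average. Hence $\Pr(r_e<r)\le104Pr$ for $1\le r\le r_{\max}$. Since

$$\frac1{1+r_e}=\frac1{1+r_{\max}}+\sum_{r=1}^{r_{\max}}\frac{\mathbf 1\{r_e<r\}}{r(r+1)},$$

we obtain

$$
\mathbb E\sum_{e\in\mathcal F}\frac1{1+r_e}\le CN\Big(P^2\log\frac1P+\frac Pn\Big).\tag{4}
$$

*Step 2: one ladder.* Let $e\in\mathcal F$ be a cross edge with $r=r_e\ge1$. Relabel the layers so that $e$ joins $(0,c)$ and $(0,c')$. The *ladder* $\Lambda_e=G[W_e(r)]$ consists of two positive paths, the edge $e$, and $m_j\le2$ negative edges on each rung $j$, with $m_0\le1$.

Let $\mathcal Q$ be the set of nonnegative vectors $\xi$ on the edges of $\Lambda_e$ for which some $u\in\mathbb R^{2r+1}$ satisfies:

- $\xi_e\ge u_0$;
- $\xi_f\ge1-u_j$ for each negative edge $f$ on rung $j$;
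- $\xi_f+\xi_{f'}\ge|u_{j+1}-u_j|$ for the two chain edges $f,f'$ between rungs $j$ and $j+1$.

This set is convex. It contains the residual vector of every embedding: take $u_j=\|z_{(j,c)}-z_{(j,c')}\|$ and apply the triangle inequality.

For given $u$, the least possible value of $\|\xi\|^2$ is

$$J(u)=(u_0)_+^2+\frac12\sum_j(u_{j+1}-u_j)^2+\sum_jm_j(1-u_j)_+^2 .$$

Clipping to $[0,1]$ does not increase $J$, so $J$ has a global minimizer $u^*\in[0,1]^{2r+1}$. The corresponding vector $\xi^*$ has minimum norm in $\mathcal Q$. Write $J_e=\|\xi^*\|^2$. Convexity gives $\langle\xi-\xi^*,\xi^*\rangle\ge0$ on $\mathcal Q$, so for every $z$,

$$\sum_{f\in\Lambda_e}\xi_f(z)^2\ge J_e+\sum_{f\in\Lambda_e}(\xi_f(z)-\xi_f^*)^2.\tag{5}$$

We claim that

$$\xi_f^*\le5/11\quad\text{for every edge }f\text{ of }\Lambda_e\text{ outside a contradictory pair.}\tag{6}$$

Put $v_j=1-u_j^*$. For $1\le j\le r$ put $t_j=(u_j^*-u_{j-1}^*)/2$, and let $t_{r+1}=0$. Define $t_{-j}$ symmetrically. The function $J$ is continuously differentiable, and $\nabla J(u^*)=0$ gives

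$$t_j=t_{j+1}+m_jv_j\quad(1\le j\le r),\qquad u_0^*=t_1+t_{-1}+m_0v_0 .$$

Thus $t_j=\sum_{l\ge j}m_lv_l\ge0$. The residuals on the side $j\ge1$ are the $t_j$ and those $v_j$ with $m_j\ge1$, so all are at most $t_1$.

Next, $2t_2\le v_1$, because either $v_2=v_1-2t_2\ge0$ or $r=1$. Therefore

$$t_1\le\tfrac52v_1=\tfrac52(v_0-2t_1),\qquad\text{so}\qquad t_1\le\tfrac5{12}v_0 .$$

The same holds on the other side. If $m_0=0$, then $u_0^*\le\frac56(1-u_0^*)$, so $\xi_e^*\le5/11$. If $m_0=1$, rung zero is a contradictory pair. This proves (6).

*Step 3: a nearly optimal embedding.* We show that

$$\mathcal L_{\min}\le\sum_{\text{ladders}}J_e+C\sum_{e\in\mathcal F}\frac1{1+r_e}.\tag{7}$$

Take orthonormal vectors $\mathbf p_c$ for the classes and $\mathbf g_e,\mathbf h_e$ for $e\in\mathcal F$. The dimension is immaterial, since $N$ points span at most $N$ dimensions. Outside the windows $W_e(3r_e)$ with $r_e\ge1$, send $(i,c)$ to $\mathbf p_c$.

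Suppose $e$ is a flipped chain edge from $(0,c)$ to $(1,c)$, with $r=r_e\ge1$. Send $(j,c)$ to $\mathbf p_c+(1+j/r)\mathbf h_e$ for $-r\le j\le0$, and the rest of its window to $\mathbf p_c$. Then $d_e=1$, and the chain edges of the window cost $1/r$.

Suppose $e$ is a flipped cross edge as in Step 2. For $|j|\le3r$, set

$$
\begin{aligned}
z_{(j,c)}&=\cos\phi_j\,\mathbf g_e+\sin\phi_j\,\mathbf p_c+\tfrac12\tilde u_j\mathbf h_e,\\
z_{(j,c')}&=\cos\phi_j\,\mathbf g_e+\sin\phi_j\,\mathbf p_{c'}-\tfrac12\tilde u_j\mathbf h_e .
\end{aligned}
$$

The parameters for $j\ge0$ are given below. Those for $j\le0$ are defined in the same way from the other side of $u^*$.

| Range | $\phi_j$ | $\tilde u_j$ |
|---|---|---|
| $0\le j\le r$ | $0$ | $u_j^*+(1-u_r^*)j/r$ |
| $r\le j\le2r$ | $\pi(j-r)/(2r)$ | $1$ |
| $2r\le j\le3r$ | $\pi/2$ | $3-j/r$ |

On the ladder, $\tilde u_0=u_0^*$ and $\tilde u_j\ge u_j^*$, so the rungs cost no more than in $J_e$. On each side, the cost of the chain edges increases by

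$$\frac{v_r(u_r^*-u_0^*)}r+\frac{v_r^2}{2r}\le\frac3{2r}.$$

The other $8r$ chain edges in the window have length $O(1/r)$. The other rungs have squared length $2\sin^2\phi_j+\tilde u_j^2\ge1$ and cost nothing. So the window costs at most $J_e+C/r$.

Every remaining unflipped cross edge joins orthogonal vectors of norm at least one. Every remaining unflipped chain edge has length zero. Neither kind costs anything. A flipped edge with $r_e=0$ has both endpoints outside all windows and costs at most $2$. This proves (7).

*Step 4: counting errors.* Consider a misclassified edge outside the contradictory pairs. If it lies in a ladder, (6) shows that it contributes at least $(1/2-5/11)^2=1/484$ to the last sum in (5). Otherwise it contributes at least $1/4$ to the loss. The ladders are disjoint, so there are at most $484(\mathcal L(z)-\sum J_e)$ such edges. By (7), every $z$ satisfies

$$
\#\text{errors}(z)\le X_0+484\big(\mathcal L(z)-\mathcal L_{\min}\big)+C\sum_{e\in\mathcal F}\frac1{1+r_e}.\tag{8}
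$$

Apply this to a global minimizer and use (4). ∎

### A.3 Below the threshold

We work in the infinite model. A *pattern* is a finite connected rooted multigraph in which each edge has a type (chain or cross), an owner and a sign. Its weight $w(H)$ has a factor $a$ for each positive chain edge or negative cross edge, and a factor $b$ for each other edge. A *copy* is an injective embedding in $G$ that preserves these data and sends the root to $o$.

**Lemma A.1.** *The expected number of copies of $H$ is at most $w(H)(k-1)^{-\operatorname{nul}(H)}$.*

*Proof.* If a copy is possible, the chain edges split $V(H)$ into $q$ paths, and the $m$ cross edges have distinct owners. Then $\operatorname{nul}(H)=m-q+1$. All layers are determined by $H$. Choosing the classes of the paths along a spanning tree gives at most $(k-1)^{q-1}$ placements. Each is realized with probability at most $w(H)(k-1)^{-m}$. ∎

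**Transfer matrix.** Encode a step up or down a chain by $\mathsf U$ or $\mathsf D$. Encode a step along a cross edge by $\mathsf F$ if it leaves the owner and by $\mathsf B$ if it reaches the owner. Paths and cycles never contain $\mathsf{UD}$, $\mathsf{DU}$ or $\mathsf{BF}$. Words avoiding these three pairs are *admissible*.

Let $\omega=(a\mathrm e^{i\theta},a\mathrm e^{-i\theta},b,b)$, indexed by $\mathsf U,\mathsf D,\mathsf F,\mathsf B$. Define $T_{st}(\theta)=\omega_t$ if $st$ is admissible, and $T_{st}(\theta)=0$ otherwise. Write $T=\mathbf 1\omega^{\top}-Z$, where $Z$ holds the three forbidden entries. The rank-one determinant formula gives

$$
\begin{aligned}
\det(I-T(\theta))&=\det(I+Z)\,\big(1-\omega^\top(I+Z)^{-1}\mathbf 1\big)\\
&=(1-a^2)\Big(1-\frac{2a\cos\theta-2a^2}{1-a^2}-b(2-b)\Big)=A-2a\cos\theta .
\end{aligned}\tag{9}
$$

At $\theta=0$ this equals $(1-a)\Delta$. The matrix $T(0)$ is primitive and proportional to $\lambda$, and the first positive zero of $\det(I-T(0))$ is $\lambda_c$. Its Perron root is therefore $\lambda/\lambda_c$.

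**Proof of Theorem 3(a), transitive error.** Let $\lambda<\lambda_c$. Call a word *closed* if it has length at least two, is cyclically admissible, and has equally many letters $\mathsf U$ and $\mathsf D$. Give it the weight of the corresponding positive cycle, divided by twice its length. By (9), these weights sum to

$$
\sum_{\ell\ge2}\frac1{2\ell}\int_0^{2\pi}\operatorname{tr}T(\theta)^\ell\,\frac{d\theta}{2\pi}
=-\frac12\int_0^{2\pi}\log(A-2a\cos\theta)\,\frac{d\theta}{2\pi}-b=\Phi .
$$

This is a power series in $a,b$ with nonnegative coefficients. It converges in a neighborhood of the given $(a,b)$, so it can be differentiated termwise. Making one edge negative, in all possible ways, applies $b\partial_a+a\partial_b$. The corresponding sum for bad cycles is therefore $\Psi$.

Each cycle through $o$ has two oriented traversals from $o$. By Lemma A.1, the expected number of bad cycles per vertex satisfies

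$$\mathbb E\sum_{\text{bad }\gamma\ni o}\frac1{|\gamma|}\le\frac\Psi{k-1}.$$

The partition into components of $G_+$ errs only on negative edges of bad cycles, so $x\le\Psi/(k-1)$.

Conversely, a closed word has $m\ge2$ cross letters. Giving its $m$ chain paths distinct classes produces $(k-1)\cdots(k-m+1)$ valid placements. So Lemma A.1 is asymptotically an equality for each such pattern.

Fix $\ell_0$, and keep the bad cycles of length at most $\ell_0$ that meet no other such cycle. They are disjoint, and each forces an error. Two distinct cycles that meet form a pattern with $\operatorname{nul}\ge2$, so the discarded cycles have density $O_{\ell_0}(k^{-2})$. Letting $k\to\infty$ and then $\ell_0\to\infty$ gives $\liminf(k-1)x\ge\Psi$.

**Proof of Theorem 3(a), loss minimizers.** Let $\chi$ be the total weight of all admissible words read as positive paths, including the empty word. It is finite because $\lambda<\lambda_c$.

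Suppose $\operatorname{nul}(G[K_o])\ge2$. Choose a positive spanning tree and two further edges. The smallest subtree containing $o$ and their endpoints has at most five marked vertices, which include all its leaves. It therefore splits into at most seven paths between marked or branching vertices.

This subtree and the two edges form a pattern with $\operatorname{nul}=2$. The pattern is specified by at most seven admissible words and boundedly many further choices. Lemma A.1 gives

$$\Pr\big(\operatorname{nul}(G[K_o])\ge2\big)\le C\chi^7(k-1)^{-2}.\tag{10}$$

Now suppose $\operatorname{nul}(G[K])\le1$. If $G[K]$ has no negative edge, every minimizer collapses $K$ to a point and makes no error on it.

Otherwise $G[K]$ is a positive tree with one negative edge, which closes a cycle of some length $\ell$. The residuals on this cycle sum to at least one. So the loss is at least $1/\ell$, with equality only if these residuals all equal $1/\ell$ and the others vanish. Equality is attained by placing the positive path on a line with spacing $1/\ell$ and collapsing the attached trees. There is thus no error for $\ell\ge3$, and there is one contradictory pair for $\ell=2$.

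Hence $X_{\rm loss}=X_0$ on these components. On any other component, the difference is at most $2|K|$. By (10) and Sec. A.1, $\mathrm{Err}_{\rm loss}-\mathcal E_0=O(k^{-2})$. ∎

**Proof of Theorem 3(b) for $\lambda\le\lambda_c$.** Part (a) gives $x\to0$ for $\lambda<\lambda_c$, and (3) extends this to $\lambda_c$. Placing the clusters of a partition at mutual distance one shows that $\mathcal L_{\min}\le X_{\rm trans}$. ∎

### A.4 Small and large clusters

Both lemmas concern a slab. "With high probability" (w.h.p.) refers to $k\to\infty$, uniformly over all $L,a,b$ satisfying the stated hypotheses.

A *segment* is a component of the graph of positive chain edges. Contracting the segments of $G_+$ gives a loopless multigraph $M$ with $\operatorname{nul}(M)=\nu^L$. The first lemma adapts the argument of [10] to $M$.

**Lemma A.2.** *For $\tau\ge1$ and $\delta>0$ there is $\epsilon>0$ with the following property. If $bL\le\tau$ and $(1-a)L\le\tau$, then w.h.p. every subgraph $H\subseteq G_+$ whose components each have at most $\epsilon k$ cross edges satisfies $\operatorname{nul}(H)\le\delta k$.*

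*Proof.* By Chebyshev's inequality, w.h.p. there are at most $(\tau+2)k$ segments and $(\tau+1)k$ positive cross edges. Condition on chain edges satisfying the first bound.

A set of $s$ segments has at most $sL$ vertices. Each independently owns a positive cross edge into the set with probability at most $bs/(k-1)$. The number of edges of $M$ spanned by the set thus has mean $\mu\le2\tau s^2/k$. For an integer $t\ge s$, this number is at least $t$ with probability at most

$$\mu^t/t!\le(2\mathrm e\tau s/k)^t.\tag{11}$$

Fix $\gamma\in(0,1)$. For small $\epsilon$, the probability that some $s\le2\epsilon k$ segments span at least $(1+\gamma)s$ edges is at most

$$\sum_{1\le s\le2\epsilon k}\big[C_\tau(s/k)^\gamma\big]^s,$$

where $C_\tau$ depends only on $\tau$. If $C_\tau(2\epsilon)^\gamma\le1/2$, this tends to zero by dominated convergence.

Call a set of $s\le1/\gamma$ segments *exceptional* if it spans at least $s$ edges. By (11), the expected number of exceptional sets is bounded, so w.h.p. there are at most $\sqrt k$.

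Assume all these events. Consider a component of $H$ that has a cycle, has $m$ cross edges, and meets $s$ segments. Then $s\le m\le\epsilon k$, and its number of independent cycles is at most $m-s+1\le\gamma s+1$.

If $s>1/\gamma$, this is at most $2\gamma m$. Otherwise it is at most $2$, and the segments form an exceptional set. Each exceptional set spans at most $2/\gamma$ edges, so it arises from at most $2/\gamma$ components. Therefore

$$\operatorname{nul}(H)\le2\gamma(\tau+1)k+4\sqrt k/\gamma .$$

Choosing $\gamma<\delta/(4(\tau+1))$ completes the proof. ∎

Call a vertex *free* if it does not own a positive cross edge.

**Lemma A.3.** *For $\alpha,a_0\in(0,1]$ there is $\eta_0>0$ with the following property. If $a\ge a_0$, then w.h.p. no connected partition with at most $\eta_0kL$ errors has a cluster with at least $\alpha kL$ free vertices.*

*Proof.* Condition on $G_+$, including the owners of its edges. Each free vertex independently owns a negative cross edge with probability $a/(1-b)\ge a_0$, and its target is uniform.

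Fix a set with $f\ge\alpha kL$ free vertices, of which $f_i$ lie in layer $i$. For $\alpha k\ge2$, the expected number of negative cross edges inside the set is at least

$$\frac{a_0}k\sum_if_i(f_i-1)\ge\frac{a_0}kf\Big(\frac fL-1\Big)\ge\mu:=\frac{a_0\alpha^2kL}2 .$$

By the Chernoff bound, the number is at most $\mu/2$ with probability at most $\mathrm e^{-\mu/8}$.

A cluster of a connected partition with at most $\eta_0kL$ errors is a component of $G_+$ after deleting at most $\eta_0kL$ edges. There are at most $kL(2\mathrm e/\eta_0)^{\eta_0kL}$ such sets, and they are determined by $G_+$.

Choose $\eta_0\le1$ with $\eta_0\log(2\mathrm e/\eta_0)\le a_0\alpha^2/32$. By a union bound, w.h.p. each such set with at least $\alpha kL$ free vertices contains more than $\mu/2\ge\eta_0kL$ negative edges. These would all be errors. ∎

### A.5 Above the threshold

We prove Theorem 3(b) for fixed $\lambda>\lambda_c$.

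*Step 1: $G_+$ has linearly many independent cycles.* As $k\to\infty$, the number of positive cross edges pointing to a vertex converges to a Poisson variable of mean $b$. By Lemma A.1, a neighborhood of $o$ of fixed radius contains a cycle with probability $O(1/k)$.

Thus $(G_+,o)$ converges locally to a branching tree. Each vertex independently has a $\mathsf U$-child, a $\mathsf D$-child and an $\mathsf F$-child with probabilities $a,a,b$, and a Poisson$(b)$ number of $\mathsf B$-children, with inadmissible steps omitted. The mean matrix is $T(0)$.

A multitype branching process with a primitive mean matrix of Perron root greater than one survives with positive probability from each type [16, Ch. II]. So with positive probability, three disjoint infinite rays leave the root.

Let $H_t$ be what remains of $G_+$ after $t$ rounds of deleting all vertices of degree at most one. Since $\operatorname{nul}(G_+)\ge|E(H_t)|-|V(H_t)|$ in the finite model,

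$$\nu\ge\tfrac12\,\mathbb E\big[(\deg_{H_t}o-2)\,\mathbf 1\{o\in H_t\}\big].$$

The integrand is bounded below and depends only on a bounded neighborhood of $o$. On the limiting tree, its limit as $t\to\infty$ is nonnegative, and is at least one when there are three rays. Applying Fatou's lemma in $k$ and then in $t$ gives

$$\nu_0:=\liminf_{k\to\infty}\nu>0 .$$

*Step 2: every partition makes linearly many errors.* Fix $L\ge4/\nu_0$. By (2), $\mathbb E\nu^L\ge\nu_0kL/2$ for large $k$. Since $\nu^L\le kL$,

$$\Pr(\nu^L\ge\nu_0kL/4)\ge\nu_0/4.\tag{12}$$

Take $\epsilon\le1$ from Lemma A.2 with $\tau=L$ and $\delta=\nu_0L/8$.

A *block* is a component of the graph of positive cross edges. Call it *good* if it has at most $R$ vertices and contains a free vertex. Paths in a block have words $\mathsf F^i\mathsf B^j$, so the block of a given vertex has expected size at most $(1-b)^{-2}\le4$. A block without a free vertex contains a cycle. By Lemma A.1, the expected number of such cycles in the slab is at most $2L\sum_{m\ge2}b^m/m\le L$.

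The expected number of vertices outside good blocks is therefore at most $4kL/R+RL$. Fix $R$ so large that, for large $k$, this number is at most $\epsilon k/2$ with probability at least $1-\nu_0/16$.

Put $\alpha=\epsilon/(4RL)$, take $\eta_0$ from Lemma A.3 with $a_0=a$, and let $\eta=\min(\eta_0,\alpha,\nu_0/16)$. For large $k$, the block bound, the event in (12) and the conclusions of both lemmas hold together with probability at least $\nu_0/8$.

On this event, suppose that a connected partition makes at most $\eta kL$ errors. The positive edges inside its clusters form a graph $H$ with

$$\operatorname{nul}(H)\ge\nu^L-\eta kL>\delta k .$$

By Lemma A.2, some cluster has more than $\epsilon k$ positive cross edges, and hence more than $\epsilon k$ vertices. It meets at least $\epsilon k/(2R)=2\alpha kL$ good blocks. Each block that the partition splits costs an error, so at least $\alpha kL$ of these blocks lie wholly in the cluster. The cluster thus has at least $\alpha kL$ free vertices, contradicting Lemma A.3.

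By (2), $x\ge\eta\nu_0/8$ for all large $k$.

*Step 3: the loss.* Let $z$ be a global minimizer. Take independent standard Gaussian vectors $g_1,\dots,g_s$ and independent uniform variables $U_1,\dots,U_s$ on $[0,1]$. Cluster the vertices by the $s$ integers $\lfloor\langle g_j,z_v\rangle+U_j\rfloor$.

One coordinate separates two points at distance $d$ with probability $\mathbb E\min(1,d|g|)$, where $g$ is standard normal. This is at most $d$. For $d\ge1/2$, it is at least $\frac12\Pr(|g|\ge1)>1/7$. At most $4\mathcal L_{\min}$ negative edges are shorter than $1/2$. Averaging, and applying Cauchy–Schwarz to the positive edges, gives

$$X_{\rm trans}\le s\sqrt{2N\mathcal L_{\min}}+4\mathcal L_{\min}+2N(6/7)^s .$$

If $\mathrm{Loss}\to0$ along a sequence of $k$, Jensen's inequality gives $\limsup x\le2(6/7)^s$ along it, for every $s$. This contradicts Step 2. ∎

### A.6 Proof of Theorem 2

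Here $\lambda=1$, so $x=2\,\mathrm{Err}_{\rm trans}$.

**Part (a).** The partition of a slab into segments errs only on positive cross edges. Hence $x\le P$.

For the lower bound, condition on $(0,c)$ owning a positive cross edge $e$ to $(0,c')$. Let $h\ge1$ be the first layer in which the cross edge owned by $(h,c)$ points to $(h,c')$, whatever its label. Then $\mathbb Eh=k-1$.

Consider the rectangle $\{0,\dots,h\}\times\{c,c'\}$. Call $e$ *clean* if none of the $2h$ chain edges of the rectangle is flipped, and no other cross edge touching it is flipped. Given $h$, the expected number of edges involved is at most

$$2h+(2h+1)+2(h+1)=6h+3 .$$

So $e$ is clean with probability at least $1-6kP$.

The boundary of a clean rectangle is a bad cycle. Clean rectangles are disjoint: if two met, the one starting in the higher or equal layer would have its flipped edge touching the other. Therefore $x\ge P(1-6kP)$.

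**Part (b).** *Step 1: the density of cycles.* We show that $\nu/P\to2c_*$ whenever $P\to0$ and $k\to\infty$.

The expected number of positive edges is $N$, so $\nu$ equals the density of components of $G_+$. A vertex is the lowest in its segment with probability $P$. Counting each component through its segments gives

$$\nu=P\,\mathbb E[1/s],$$

where $s$ is the number of segments in $K_o$, conditioned on $o$ being lowest in its segment.

Explore any fixed number of these segments. With probability $1-o(1)$ no class is visited twice, so each new segment uses unexplored chain edges. After multiplication by $P$, the length of the first segment converges to a unit exponential variable. Each later segment extends both ways from its entry point, so its scaled length converges to a sum of two independent unit exponentials.

Given a scaled length $\ell$, the numbers of new outgoing and incoming positive cross edges converge to independent Poisson$(\ell)$ variables. The exploration thus converges to a branching process whose offspring generating function is $(3-2y)^{-1}$ at the root and $(3-2y)^{-2}$ elsewhere. Since $1/s$ is uniformly small for large $s$, its expectation converges too.

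Let $y(t)$ be the generating function of the total progeny of a non-root individual. It satisfies $t=y(3-2y)^2$. It increases from $0$ to the extinction probability $q=1-\sqrt3/2$, the least root of $y(3-2y)^2=1$. Since $dt=(3-2y)(3-6y)\,dy$ and $1/s=\int_0^1t^{s-1}dt$,

$$
\mathbb E[1/s]\longrightarrow\int_0^1\frac{dt}{3-2y(t)}=\int_0^q(3-6y)\,dy=3q(1-q)=2c_* .
$$

*Step 2: lower bound.* We continue to assume only that $P\to0$ and $k\to\infty$. Fix $\tau\ge1$ and $\delta\in(0,1)$, put $L=\lfloor\tau/P\rfloor$, and take $\epsilon\le1$ from Lemma A.2. Put $\sigma=\delta\epsilon/(40\tau)$ and $r=\lfloor\sigma/P\rfloor$.

Call a positive cross edge $e$ of the slab *crowded* if another one has an endpoint in $W_e(2r)$. The expected number of crowded edges is at most $\tau k\cdot4P(4r+1)\le20\sigma\tau k$. With probability at least $1-\delta$, there are at most $\epsilon k/2$ of them.

The windows $W_e(r)$ of uncrowded edges are disjoint, and all their vertices except the owner of $e$ are free. A connected cluster containing $e$ and another positive cross edge contains a path from $e$ that leaves $W_e(2r)$. It therefore contains at least $r$ free vertices of $W_e(r)$.

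Hence a connected cluster with more than $\epsilon k$ positive cross edges has at least $\epsilon kr/2\ge\alpha kL$ free vertices, where $\alpha=\epsilon\sigma/(4\tau)$.

The partition into segments shows that w.h.p. $X^L\le(\tau+1)k=o(kL)$. By Lemma A.3 with $a_0=1/2$, an optimal connected partition has no such cluster. By Lemma A.2, the positive edges inside its clusters have at most $\delta k$ independent cycles. So eventually, with probability at least $1-2\delta$,

$$X^L\ge\nu^L-\delta k .$$

The number of positive cross edges bounds $\nu^L$, so $\mathbb E(\nu^L)^2\le(\tau+1)^2k^2$. Cauchy–Schwarz on the complementary event, together with (2), gives

$$x\ge\nu-\frac{1+\delta+(\tau+1)\sqrt{2\delta}}L .$$

Divide by $P$ and pass to the limit. Then let $\delta\to0$, and finally $\tau\to\infty$. We obtain

$$\liminf x/P\ge2c_*\qquad\text{whenever }P\to0\text{ and }k\to\infty.\tag{13}$$

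*Step 3: upper bound.* Now assume also that $kP\to\infty$. Keep $L=\lfloor\tau/P\rfloor$, so that $L=o(k)$, and fix an integer $R\ge2$. Let $n_s$ be the number of segments. Then $n_s-k$ is binomial with mean at most $\tau k$.

We delete edges of $M$ in three rounds, using only $G_+$.

1. Delete $\nu^L$ edges to leave a forest.
2. Delete all edges at segments whose degree in $M$ exceeds $R$. Given the segments, each degree is a sum of independent Bernoulli variables with total mean at most $2\tau$. So this round deletes at most $(2\tau+4\tau^2)\mathbb En_s/R$ edges on average.
3. Root the remaining trees, and repeatedly detach a minimal rooted subtree with at least $R$ vertices. Such a subtree has at most $1+R(R-1)\le R^2$ vertices. This round deletes at most $n_s/R$ edges.

Use the resulting pieces as clusters. Each consists of at most $R^2$ segments, and every positive edge between clusters is among the deleted edges.

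Given $G_+$, a vertex owns a negative cross edge into its own cluster with probability at most $R^2/(k-1)$. These edges contribute at most $2LR^2=o(k)$ errors on average.

A negative chain edge inside a cluster joins two distinct segments at distance at most $R^2$ in $M$. Given the segments, two specified ones are joined by a path of length $j$ with probability at most $n_s^{j-1}(4\tau/k)^j$. There are fewer than $n_s$ negative chain edges. Their expected contribution is therefore at most

$$\sum_{j\le R^2}\mathbb E(4\tau n_s/k)^j=O_{\tau,R}(1).$$

Altogether $\mathbb EX^L\le\mathbb E\nu^L+C_\tau k/R+o(k)$. By (2),

$$\limsup x/P\le2c_*+\frac{1+C_\tau/R}\tau .$$

Let $R\to\infty$ and then $\tau\to\infty$. With (13), this proves (b).

**Part (c).** Suppose that $\mathrm{Err}_{\rm trans}/P\to0$ along some sequence $(P,k)$. Contradictory pairs give $\mathrm{Err}_{\rm trans}\ge P/(4(k-1))$, so $k\to\infty$. Pass to a subsequence on which $P\to P_0\in[0,1/2]$.

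If $P_0=0$, this contradicts (13). If $P_0>0$, then (3) gives $x(1,P_0)\to0$ along the same sequence of $k$. This contradicts Theorem 3(b), because $\lambda_c(P_0)<1$. ∎
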